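# Context-Tree Weighting Predicts Every Stationary Source Without Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the next-token prediction of context-tree weighting (CTW) at a single position, for an arbitrary stationary source on a finite alphabet. Compression bounds control only the loss averaged over positions, and the known results for a single position require a fixed maximum depth. We prove that the expected Kullback–Leibler divergence between the true conditional law and the CTW prediction tends to zero as the sample size and the maximum depth grow, at any relative speed. The result holds for every stopping probability in $(0,1)$ and every Dirichlet prior, with no mixing, continuity or ergodicity assumption. It follows from a finite-sample oracle inequality whose constants depend on neither the source nor the depth. The proof uses the representation of CTW as a blend along the suffix path, with weights governed by the evidence at sibling nodes.

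## 1 INTRODUCTION

The CTW algorithm (Willems et al., 1995) is the Bayesian predictor for variable-order Markov chains (VOMCs). With unbounded depth, it compresses every stationary ergodic source to its entropy rate (Willems, 1998). This guarantee concerns the sum of the losses along a sequence. A user with $n$ observations needs a guarantee on the prediction at position $n+1$. In this work, we ask whether that prediction is consistent for every stationary source.

Universality alone cannot answer the question, as the following example shows.

> A predictor follows CTW except at positions $2,4,8,\ldots$, where it guesses uniformly. It is still a universal code, but its error does not tend to zero even on a biased coin.

Natural codes can fail too. Chen and Ma (2026) show that a classical code with optimal-order redundancy for renewal processes has a final prediction whose worst-case risk does not vanish. The usual remedy is to run the code on every suffix of the data and average the predictions (Morvai et al., 1997; Han et al., 2024), which gives a different algorithm. For CTW itself, consistency is known for ergodic VOMCs within a fixed maximum depth (Jiao et al., 2013; Kontoyiannis, 2024). To our knowledge, the general case has remained open.

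Our starting point is the work of Zhou, Tian and Diggavi (2024). To implement CTW in a transformer, they express its prediction as a blend of estimates along the current suffix path, with weights computed from that path and its siblings. They also recover counts from products of backward statistics. We use these two devices to locate the weights on an unknown source. A charging argument shows that the weights rarely stop at a suffix that underestimates the next token. The sibling evidence, controlled through backward statistics, shows that they rarely reach a suffix with too few observations.

**Main Contributions.**

1. We prove that CTW is consistent in expected divergence for every stationary source, without averaging and without an upper bound on the depth.
2. We give a finite-sample oracle inequality. It yields polynomial rates, uniformly over VOMCs with a given tree and over renewal processes.
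3. We show that the loss of CTW at a single position has an exponential tail, uniformly over stationary sources, sample sizes and depths.

**Notation:** The alphabet $\mathcal A$ has size $A\ge2$, and $X_i^j=(X_i,\ldots,X_j)$. Intervals consist of integers. The positive constants $C,c$ may change between occurrences. All constants depend only on $A$ and on the prior parameters $\lambda,\boldsymbol\alpha$ defined below.

## 2 PRELIMINARIES

**Sources and Trees.** Let $(X_i)_{i\in\mathbb Z}$ be stationary, with entropy rate $h=H(X_0\mid X_{-\infty}^{-1})$. We arrange strings with the empty string at the top, the children of $s$ being $qs$ for $q\in\mathcal A$. A *tree* $T$ is a nonempty finite set of strings, closed under taking parents, in which every node has $0$ or $A$ children. Its number of nodes is $|T|$. An *antichain* is a set of strings none of which is a suffix of another.

Time $i$ *visits* $s$ if $X_{i-|s|}^{i-1}=s$. The visit has *label* $X_i$ and *back label* $X_{i-|s|-1}$. The strings visited by $i$ form its *path* $s_{i,0},s_{i,1},\ldots$, indexed by length.

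Let $h_T$ be the conditional entropy of $X_0$ given the leaf of $T$ visited by time $0$. Let $\mathcal F_T$ be the set of substrings of internal nodes of $T$, and put $\|T\|=1+|\mathcal F_T|$. Then $\|T\|\le|T|^2$, and $\|T\|\le A^L$ for the complete tree of depth $L$.

**The CTW Algorithm.** Fix a depth $D$, a stopping probability $\lambda\in(0,1)$ and positive Dirichlet parameters $\boldsymbol\alpha$ with sum $|\boldsymbol\alpha|$. For an interval $W$, let $N_W(s)$ count the visits to $s$ in $W$, and let $\mathbf n_{W,s}(a)$ count those with label $a$. Put $\lambda_s=\lambda$ for $|s|<D$ and $\lambda_s=1$ otherwise. Define
$$
p^e_{W,s}=\int\prod_a\theta(a)^{\mathbf n_{W,s}(a)}\,\mathrm{Dir}(d\theta;\boldsymbol\alpha),\qquad
p^w_{W,s}=\lambda_sp^e_{W,s}+(1-\lambda_s)\prod_qp^w_{W,qs}.
$$

We predict $X_t$ from the window $W_t=[t-n,t-1]$, and abbreviate the subscript $W_t$ to $t$. The prediction $Q_t(a)$ is the factor by which $p^w$ at the root changes when time $t$ is added with label $a$. As in Willems et al. (1995), the $D$ source symbols preceding the window serve as its initial context. Thus $Q_t$ uses $n+D$ observations.

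**Blending along the Suffix Path.** Write $\mathbf g_{t,s}=\mathbf n_{t,s}/N_t(s)$, taken to be zero if $N_t(s)=0$, and
$$
\mathbf p_{t,s}=\frac{\mathbf n_{t,s}+\boldsymbol\alpha}{N_t(s)+|\boldsymbol\alpha|},\qquad
\beta_{t,s}=\frac{\lambda_sp^e_{t,s}}{p^w_{t,s}},\qquad
\Omega_t(y)=\prod_{s\text{ strictly above }y}(1-\beta_{t,s}).
$$
When time $t$ is added with label $a$, the value $p^w$ at a node $s$ on its path is multiplied by $\beta_{t,s}\mathbf p_{t,s}(a)$ plus $1-\beta_{t,s}$ times the factor at the next node. This gives the representation of Zhou et al. (2024, Theorem 2):
$$
Q_t=\sum_{l=0}^D\omega_{t,l}\,\mathbf p_{t,s_{t,l}},\qquad \omega_{t,l}=\Omega_t(s_{t,l})\,\beta_{t,s_{t,l}}. \tag{1}
$$
The total weight at depths $l$ and beyond is $\Omega_t(s_{t,l})$. If $y$ lies below $w$, the product defining $\Omega_t(y)$ telescopes, and
$$
\Omega_t(y)\le(1-\lambda)^{|y|-|w|}\,\frac{p^w_{t,y}\prod_vp^w_{t,v}}{p^w_{t,w}}. \tag{2}
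$$
Here $v$ ranges over the siblings of the nodes on the path from $w$ (excluded) to $y$ (included).

## 3 PREDICTION OF STATIONARY SOURCES

**An Oracle Inequality at Every Position.** The risk of interest is
$$
R_{n,D}=\mathbb E\,\mathrm{KL}\big(\mathbb P(X_{n+1}\in\cdot\mid X_{-\infty}^n)\,\big\|\,Q_{n+1}\big)=\mathbb E[-\ln Q_{n+1}(X_{n+1})]-h.
$$

**Theorem 1.** *There are $C,c>0$, depending only on $(A,\lambda,\boldsymbol\alpha)$, such that for every stationary source, every $n\ge1$, every $D\ge0$ and every tree $T$ of depth at most $D$,*
$$
R_{n,D}\le C\Big(h_T-h+\frac{\|T\|}{n}\Big)^{c}.
$$

The bound has no penalty for the depth, which may even exceed $n$. The proof is given in Appendix B.6.

**Corollary 1.**

1. *For every stationary source, $R_{n,D}\to0$ as $\min(n,D)\to\infty$.*
2. *For every stationary VOMC whose tree $T$ has depth at most $D$, $R_{n,D}\le C(\|T\|/n)^c$.*
3. *For every stationary binary renewal process and $D\ge\sqrt n$, $R_{n,D}\le Cn^{-c}$.*

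**Sliding Windows.** On an ergodic source, the ergodic theorem shows that CTW with a sliding window of length $n$ has long-run loss $h+R_{n,D}$ almost surely. Hence sliding-window CTW is a universal code as the window and the depth grow.

**The Mode of Convergence.** No predictor has an error tending to zero almost surely along every stationary ergodic source (Bailey, 1976; Ryabko, 1988). Part 1 therefore has no almost sure counterpart in forward time.

## 4 THEORETICAL ANALYSIS

By stationarity, the law of $(Q_t,X_{-\infty}^t)$ does not depend on $t$. We therefore count the poorly predicted times in $I=[n+1,2n]$. Each of these times has its own window, so their losses do not telescope. We use instead that $W_t\subset[1,2n]$ and that $W_t$ contains all earlier times of $I$. Given a tree $U$, we write $u_t$ for its leaf on the path of $t$.

### 4.1 Forward and Backward Counts

Counts without a window subscript refer to $[1,2n]$. Define the forward and backward *minority counts*
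$$
m(s)=N(s)-\max_a\mathbf n_s(a),\qquad m^{\leftarrow}(s)=N(s)-\max_qN(qs).
$$
Since $m(s)\ge\sum_qm(qs)$, the set $\mathcal B_k=\{s:m(s)\ge k\}$ is closed under taking parents.

**Lemma 1.** *For every sequence, $|\mathcal B_k|\le3An/k$ when $k\ge4A$, and $|\{s:m^{\leftarrow}(s)\ge k\}|\le2An/k$ when $k\ge1$.*

The first bound counts nodes at all depths together, which is what removes $D$ from the analysis. The proof is given in Appendix B.1.

### 4.2 The Weights Do Not Stop Too Early

Fix a tree $U$ of depth at most $D$, a symbol $a$ and numbers $p>0$, $\delta\in(0,1]$. Call $t\in I$ *supported* if $X_t=a$ and
$$
\mathbf g_{t',u_t}(a)\ge(1+\delta)p\quad\text{for all }t'\in[t,2n].
$$

**Theorem 2.** *For every sequence, all but $C\delta^{-3}|U|\ln(2+n/|U|)$ supported times satisfy*
$$
\sum_{l<|u_t|}\omega_{t,l}\,\mathbb 1\{\mathbf g_{t,s_{t,l}}(a)\le p\}\le\delta/2.
$$

In words, once a leaf shows that $a$ is frequent, CTW gives little weight to ancestors at which $a$ looks rare. The statement is deterministic, so $U$ may be chosen in hindsight. Combined with Lemma 1, it excludes rare but very large losses.

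**Theorem 3.** *For every stationary source, every $n,D$ and every integer $k\ge4A$,*
$$
\mathbb P\big(Q_t(X_t)<c/k^2\big)\le C(\ln k)/k.
$$
*In particular, $\mathbb E[(\ln Q_t(X_t))^2]\le C$.*

The proofs are given in Appendices B.2 and B.3.

### 4.3 The Weights Do Not Go Too Deep

The next theorem provides one tree of sublinear size that contains almost all the weight for almost all the windows.

**Theorem 4.** *Let $M$ be an integer exceeding a sufficiently large constant. Suppose that $T$ has depth at most $D$ and $h_T-h+\|T\|/n\le M^{-100}$. Then there is a sample-dependent tree $U$ of depth at most $D$ such that:*

1. *every string in $\mathcal F_T$ is internal in $U$, and $\mathbb E|U|\le CnM^{-1/6}$;*
2. *$\sum_{l>|u_t|}\omega_{t,l}\le CM^{-c}$ for all but $Cn/M$ times $t\in I$.*

The proof, given in Appendix B.5, rests on (2). A well-visited sibling whose labels carry no new information pays for an unnecessary parameter. A constant number of such siblings makes the remaining weight negligible. Choosing them from the observed counts would bias this comparison, so we choose them from the backward kernel of the source. The paths that avoid them have a small total minority count and can be handled deterministically.

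## 5 CONCLUSION

We showed that the unaveraged CTW prediction is consistent for every stationary source, however fast the maximum depth grows. The exponent in Theorem 1 is small, and we do not obtain the minimax rates that averaged predictors attain on particular classes. Finding the best exponent is left open. We also leave open almost sure convergence when a fixed symbol is predicted from a growing past.

# Supplementary Materials

## A Related Work

Cover (1975) asked whether the next-symbol law of a stationary process can be learned. Ornstein (1978) constructed an estimator that converges almost surely as the observed past grows. Morvai et al. (1997) obtained consistency in expected divergence from universal codes. Averaging over suffixes also underlies the results of Dębowski (2022), Han et al. (2023) and Han et al. (2024). Redundancy bounds for CTW, such as that of Garivier (2006) for renewal processes, give risk bounds for its averaged version.

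The closest results on unaveraged CTW are Jiao et al. (2013, Lemma 2) and Kontoyiannis (2024, Theorem 3.4). They give almost sure consistency for ergodic VOMCs at a fixed depth. Papageorgiou and Kontoyiannis (2024, Theorem 4.3) identify the limiting posterior tree for sources outside the model, again at a fixed depth, under mixing and positivity conditions. The difficulty caused by models as large as the sample appears in Csiszár and Shields (2000) and in Coram and Lalley (2006).

Several of our tools have precedents. Relatives of (1) occur in Matsushima and Hirasawa (1994) and Papageorgiou and Kontoyiannis (2024). Lemma 1 is a weighted form of the count of branching nodes in a suffix tree. The charging in Theorem 2 resembles the prize-collecting method of Goemans and Williamson (1995). Lemma 2 is a two-part coding argument in the manner of Barron (1985). Passing to $\mathcal F_T$ is the finite-state closure of Martín et al. (2004).

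## B Proofs of the Theorems for Stationary Sources

For a count vector $\mathbf n$ with sum $N$, let $p^{\rm ml}=\max_\theta\prod_a\theta(a)^{\mathbf n(a)}$ and $\rho(\mathbf n)=\ln(p^e/p^{\rm ml})$. Stirling's formula gives, uniformly in $\mathbf n$,
$$
\rho(\mathbf n)=\sum_a(\boldsymbol\alpha(a)-\tfrac12)\ln(1+\mathbf n(a))-(|\boldsymbol\alpha|-\tfrac12)\ln(1+N)+O(1).
$$
Hence there is a constant $c_0$ such that
$$
\rho(\mathbf 0)=0,\qquad|\rho(\mathbf n)-\rho(\mathbf n')|\le c_0\ln(2+\|\mathbf n-\mathbf n'\|_1). \tag{3}
$$
We also use that $x\mapsto x\ln(2+n/x)$ is increasing and concave.

### B.1 Counting Nodes

*Proof of Lemma 1.* Consider the $3n$ strings $X_\sigma^{\sigma+n}$ with $\sigma\in[1-n,2n]$. Call a string *frequent* if it is a prefix of at least $k/A$ of them. In the prefix order, at most $3An/k$ frequent strings are maximal. Hence at most $3An/k$ strings have two frequent one-symbol extensions.

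If $m(s)\ge k$, then two different labels each occur at least $k/A$ times at $s$. When $|s|\le n$, this gives two frequent extensions of $s$. So $\mathcal B_k$ has at most $3An/k<n$ members of length at most $n$. Being closed under taking parents, it has no longer member.

If $m^\leftarrow(s)\ge k$, then $s$ has two children with at least $k/A$ visits each. Truncate the set of nodes with at least $k/A$ visits at any finite depth. It then has at most $2An/k$ lowest nodes, and so at most that many branching nodes. ∎

### B.2 The Charging Argument

*Proof of Theorem 2.* Give each internal node $v$ of $U$ the price
$$
\pi(v)=\Big\lceil\frac8{\delta^2}\Big(Ac_0\ln(2+m^\leftarrow(v))+\ln\frac1{(1-\lambda)\lambda^A}+\ln\frac3\delta\Big)\Big\rceil.
$$
By Lemma 1, the $r$-th largest value of $m^\leftarrow$ is at most $2An/r$. Summing over $r\le|U|$ shows that the total price is at most $C\delta^{-3}|U|\ln(2+n/|U|)$.

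Process the supported times in increasing order. Each pays one unit to the lowest internal node on its path that is not yet fully paid, if there is one. The number of paying times is at most the total price. It suffices to prove the inequality at a time $t$ that finds its whole path paid.

Let $s$ be an internal node on this path with $\mathbf g_{t,s}(a)\le p$. Let $V$ consist of $s$ and all nodes reached from it by descending through fully paid nodes. Let $\mathcal L$ be the set of children of members of $V$ that are not in $V$.

Suppose that $t'<t$ paid a node $v\in V$. All internal nodes below $v$ on the path of $t'$ were already paid, so $u_{t'}\in\mathcal L$. Moreover, $t'\in W_t$, $X_{t'}=a$ and $\mathbf g_{t,u_{t'}}(a)\ge(1+\delta)p$. For such a leaf $u$, put $x=\mathbf g_{t,u}(a)/\mathbf g_{t,s}(a)\ge1+\delta$. Write the divergence as a sum of nonnegative terms of the form $y\ln(y/z)-y+z$, and keep the term for $a$:
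$$
N_t(u)\,\mathrm{KL}(\mathbf g_{t,u}\|\mathbf g_{t,s})\ge\mathbf n_{t,u}(a)(\ln x-1+1/x)\ge\mathbf n_{t,u}(a)\,\delta^2/8.
$$
Therefore
$$
\sum_{u\in\mathcal L}\ln p^{\rm ml}_{t,u}-\ln p^{\rm ml}_{t,s}=\sum_{u\in\mathcal L}N_t(u)\,\mathrm{KL}(\mathbf g_{t,u}\|\mathbf g_{t,s})\ge\frac{\delta^2}8\sum_{v\in V}\pi(v).
$$
For $v\in V$, use (3) to compare $v$ with its most visited child in $[1,2n]$, and to compare each other child with the zero vector. This gives
$$
\sum_q\rho(\mathbf n_{t,qv})-\rho(\mathbf n_{t,v})\ge-Ac_0\ln(2+m^\leftarrow(v)).
$$
Finally, the CTW recursion gives $p^w_{t,s}\ge((1-\lambda)\lambda^A)^{|V|}\prod_{u\in\mathcal L}p^e_{t,u}$.

Together these inequalities yield $\beta_{t,s}\le(\delta/3)^{|V|}$. Since $|V|\ge|u_t|-|s|$, the weight in question is at most $\sum_{i\ge1}(\delta/3)^i\le\delta/2$. ∎

### B.3 The Tail of the Loss

*Proof of Theorem 3.* By (1), $Q_t(a)\ge\boldsymbol\alpha(a)/(n+|\boldsymbol\alpha|)$, so we may assume $k\le n$. Let the internal nodes of $U$ be the members of $\mathcal B_k$ of length less than $D$. Then $|U|\le Cn/k$.

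Discard $t\in I$ if fewer than $N(u_t)/k$ earlier times of $I$ visit $u_t$ with label $X_t$. This removes at most $A(2n/k+|U|)$ times. Every other time is supported with $a=X_t$, $p=1/(2k)$ and $\delta=1$. Discard also the exceptions in Theorem 2 for each $a$. They number at most $Cn(\ln k)/k$.

For a remaining time, at least half of the weight lies on nodes $s$ of the following two kinds.

- If $\mathbf g_{t,s}(a)>1/(2k)$, which includes the case $s=u_t$, then $\mathbf p_{t,s}(a)\ge c/k$.
- If $s$ is strictly below $u_t$ and has positive weight, then $|u_t|<D$, so $m(u_t)<k$. Either $a$ is a most frequent label at $u_t$, or $N(u_t)\le k\,\mathbf n_{u_t}(a)<k^2$. In both cases at most $k^2$ visits to $s$ have a label other than $a$. Hence $\mathbf p_{t,s}(a)\ge c/k^2$.

Thus $Q_t(X_t)\ge c/k^2$ for all but $Cn(\ln k)/k$ times. Taking expectations and using stationarity proves the tail bound. Integrating it gives the second moment. ∎

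### B.4 Tests in Both Directions

Fix $T$ and write $\mathcal F=\mathcal F_T$. For $s\notin\mathcal F$, define two laws:

- $\theta_s$ is the law of the symbol following the shortest suffix of $s$ outside $\mathcal F$;
- $\nu_s$ is the law of the symbol preceding the shortest prefix of $s$ outside $\mathcal F$.

They are chosen arbitrarily when the conditioning string has probability zero. Every descendant $y$ of $s$ also lies outside $\mathcal F$, and $\theta_y=\theta_s$.

Let $h+\varepsilon$ be the expected loss of predicting forward with $\theta$. The tree with internal nodes $\mathcal F$ refines $T$, so $0\le\varepsilon\le h_T-h$. Predicting backward with $\nu$ has the same expected loss. Indeed, $\mathcal F$ is closed under prefixes and suffixes, and splitting one node at a time shows that both losses equal
$$
H(X_0)-\sum_{s\in\mathcal F}\mathbb P(X_1^{|s|}=s)\,I(X_0;X_{|s|+1}\mid X_1^{|s|}=s).
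$$

A *forward test* is a pair $(s,\phi)$ with $s\notin\mathcal F$. Here $\phi$ is a rule that assigns probabilities sequentially to the labels of a run of visits to $s$. It may use the paths of these visits and their earlier labels. Both $p^e$ and $p^w$ are such rules. Mixtures of rules are rules, and so are products over nodes that partition the visits to $s$.

Let $\phi(W)$ be the probability that $\phi$ assigns to the labels of the visits in $W$. Let $\theta_s(W)$ be the product of $\theta_s(X_i)$ over these visits. Put
$$
\Lambda(s,\phi)=\max_{\text{intervals }W\subset[1,2n]}\ln\frac{\phi(W)}{\theta_s(W)}.
$$
A *backward test* is a string $s\notin\mathcal F$ with $|s|\le n$, with the rule $p^e$ applied to its back labels. Its score $\Lambda$ uses $\nu_s$ in place of $\theta_s$.

**Lemma 2.** *For each string $u$, fix a list of at most $k$ forward tests that does not depend on the sample. Let $U$ be a random tree, and let $V$ be a random set of tests from the lists of its nodes. Suppose that the strings of the tests in $V$ are distinct and form an antichain. Then*
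$$
\mathbb E\sum_{(s,\phi)\in V}\big[\Lambda(s,\phi)-\ln k-4\ln(2+N(s))\big]\le3\,\mathbb E|U|+3n\varepsilon.
$$
*The same holds for backward tests if no string in $V$ is a prefix of another.*

*Proof.* A *strategy* consists of a tree $U$, an admissible set $V$, and integers $1\le b\le b'$ for each test in $V$. It predicts with $\phi$ at the visits to $s$ numbered $b,\ldots,b'-1$, counting from time $1$, and with $\theta$ elsewhere. Each time visits at most one string of $V$. Hence a strategy defines a conditional law for $X_1^{2n}$ given the past.

Give the strategy the weight
$$
(4e)^{-|U|}\prod_{V}\frac1{k\,b(b+1)\,b'(b'+1)}.
$$
There are at most $2^i$ trees with $i$ nodes, and $\sum_Vk^{-|V|}\le(1+1/k)^{k|U|}\le e^{|U|}$. So the weights sum to at most one.

Let $\Xi$ be the log-likelihood ratio of the resulting mixture against $\theta$. The expected loss of the mixture is at least $H(X_1^{2n}\mid X_{-\infty}^0)=2nh$, so $\mathbb E\Xi\le2n\varepsilon$. For each sample, retain the one strategy given by $U$, $V$ and the maximizing intervals. Its indices satisfy $b,b'\le N(s)+1$. Thus the sum in the lemma is at most $3|U|+\Xi$.

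For backward tests, predict $X_{2n-1},\ldots,X_{-n}$ in that order, given $X_{2n}^\infty$. These positions include all relevant back labels. At position $\sigma$, at most one string of $V$ begins at $\sigma+1$, and the symbols already read determine which. Number the visits in $[1,2n]$ in reverse order. The reversed process has entropy rate $h$, so the same argument gives $\mathbb E\Xi\le3n\varepsilon$. ∎

Define the discrepancies, again as maxima over intervals $W\subset[1,2n]$:
$$
d(s)=\max_W\|\mathbf n_{W,s}-N_W(s)\theta_s\|_1,\qquad
d^\leftarrow(s)=\max_W\sum_q|N_W(qs)-N_W(s)\nu_s(q)|.
$$
Pinsker's inequality and (3) give, with the convention $0/0=0$,
$$
\Lambda(s,p^e)\ge\frac{d(s)^2}{2N(s)}-c_0\ln(2+N(s)). \tag{4}
$$
The backward score satisfies the same bound with $d^\leftarrow$.

### B.5 Locating the Weights

*Proof of Theorem 4.* Put $K=M^{100}$, so that $n\ge K$ and $\varepsilon\le1/K$. Let $U_0$ have internal nodes $\mathcal F\cup\mathcal B_K$. Then $|U_0|\le Cn/K$, and every leaf $u$ satisfies $u\notin\mathcal F$ and $m(u)<K$. With the tree $U_0$, the right side of Lemma 2 is at most $Cn/K$.

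**Step 1: Regular leaves.** For any $u\notin\mathcal F$, define weights on its descendants by
$$
\mu_u(u)=1,\qquad\mu_u(qs)=\mu_u(s)\nu_s(q).
$$
They sum to one at each level. Let $\mathcal N(u)$ consist of the nodes at most $2M$ levels below $u$ with $\mu_u\ge M^{-7}$, including $u$. This set does not depend on the sample and has at most $K$ members. If $u\in U_0$, their lengths are at most $|U_0|+2M\le n$.

Call a leaf $u$ of $U_0$ *regular* if it satisfies all of the following:

- (R1) $m(u)\ge K/M$ and $N(u)\le MK$;
- (R2) $d(s)\le KM^{-20}$ for all $s\in\mathcal N(u)$;
- (R3) $d^\leftarrow(s)\le KM^{-10}$ for all $s\in\mathcal N(u)$.

We claim that
$$
\mathbb E\sum_{u\text{ irregular}}m(u)\le Cn/M. \tag{5}
$$
The leaves violating (R1) contribute at most $|U_0|K/M+2n/M$.

For each leaf satisfying (R1) but not (R2), choose one violating string. These strings form an antichain. By (4), each contributes at least $M^{59}/2-C\ln M\ge M$ to the sum in Lemma 2. Their expected number is therefore at most $Cn/(MK)$.

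Now let $u$ satisfy (R1) and (R2) but not (R3), and choose a violating string $s$. Then $N(s)\ge KM^{-10}/2$. With $\zeta=1-\max_a\theta_u(a)$, every $y\in\mathcal N(u)$ satisfies $|m(y)-\zeta N(y)|\le KM^{-20}$. Taking $y=u$ gives $\zeta\ge1/(2M^2)$. Taking $y=s$ then gives $m(s)\ge KM^{-13}$.

To apply Lemma 2 backward, we need a prefix-free subset of the chosen strings. Let $G(s)$ count the occurrences of $s$ that begin in $[1-n,2n]$. Each is a visit at a time in $[1-n,3n]$. The chosen strings form an antichain, so at most $4n/(MK)$ of them have $G(s)>MK$. Set these aside.

If $s$ is a proper prefix of $s'$, then $G(s')\le G(s)-m(s)$. Also $G(s)\ge m(s)$. Hence a prefix chain among the remaining strings has at most $M^{14}$ members. Grouping these strings by how many of the others are prefixes of them gives a prefix-free subset containing at least a fraction $M^{-14}$ of them. Each member of this subset contributes at least $M^{79}/2-C\ln M\ge M^{15}$ in Lemma 2. So the expected number of these leaves is also at most $Cn/(MK)$. Since $m(u)<K$, this proves (5).

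For a regular leaf $u$, summing the errors in (R3) along a path gives
$$
|N_W(s)-\mu_u(s)N_W(u)|\le3KM^{-9} \tag{6}
$$
for every interval $W\subset[1,2n]$, whenever $s$ belongs to $\mathcal N(u)$ or is a child of a member.

Call $t\in I$ *settled* if at least $K/M$ earlier times of $I$ visit its leaf of $U_0$. All but $Cn/M$ times are settled.

**Step 2: A heavy sibling has small evidence.** For $u\notin\mathcal F$, call a node *heavy* if it lies at most $M$ levels below $u$ and has $\mu_u\ge M^{-6}$. For each heavy $v$ we construct a rule $\tilde p_v$, not depending on the sample, such that
$$
p^w_{t,v}\le CM^{-c_1}\,\tilde p_v(W_t) \tag{7}
$$
whenever $u$ is a regular leaf visited by a settled time $t$. Here $c_1>0$ is a constant.

Put $r=\lfloor\log_AM\rfloor$ and $v_0=v$. Let $v_{i+1}$ be a child of $v_i$ with the largest $\mu_u$. Then $v_0,\ldots,v_r\in\mathcal N(u)$. By (6) and (R2),
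$$
N_t(v_i)\ge KM^{-8}/2,\qquad\|\mathbf g_{t,v_i}-\theta_u\|_1\le2M^{-12}.
$$

Let $\kappa>0$ be the Dirichlet mass of the ball $\|\theta-\theta_u\|_1\le1/M$. A Dirichlet coordinate has a Beta law, whose distribution function is Hölder continuous. Thus $\kappa\le CM^{-c}$, uniformly in $\theta_u$. Let $p^{\rm near}$ be the rule obtained from $p^e$ by conditioning the prior on this ball.

By Pinsker's inequality, the part of the integral $p^e_{t,v_i}$ outside the ball is at most $p^{\rm ml}_{t,v_i}\exp(-N_t(v_i)/(8M^2))$. By (3) and $N_t(v_i)\le MK$, this is at most $p^e_{t,v_i}/2$. Hence
$$
p^e_{t,v_i}\le2\kappa\,p^{\rm near}_{t,v_i}.
$$

Let $O_i$ be the product of $p^w$ over the siblings of $v_1,\ldots,v_i$. Unrolling the recursion gives
$$
p^w_{v}=\sum_{i<r}\gamma_i\,p^e_{v_i}O_i+\gamma_r\,p^w_{v_r}O_r,
$$
where the $\gamma_i\ge0$ are deterministic, sum to one, and satisfy $\gamma_r\le(1-\lambda)^r$. Replace each $p^e_{v_i}$ by $2\kappa p^{\rm near}_{v_i}$. The result is a combination of rules whose coefficients sum to at most $2\kappa+(1-\lambda)^r\le CM^{-c_1}$. Normalizing it defines $\tilde p_v$ and proves (7).

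**Step 3: A constant number of heavy siblings blocks the weight.** Fix an integer $j$ with $c_1j\ge100(6+c_0)+2$. We name three kinds of heavy nodes below $u$, none of which depends on the sample.

- An *anchor* is a heavy node with $\mu_u\le M^{-2}$ whose parent has $\mu_u>M^{-2}$. The anchors form an antichain of size at most $AM^3$.
- A *fork* is a heavy node with at least two heavy children.
- A *gate* of an anchor $w$ is a heavy node whose parent is the $j$-th fork on the path starting at $w$. Each anchor has at most $A^j$ gates.

For a gate $y$ of $w$, choose a heavy child off the path at each of its $j$ forks. In the numerator $p^w_y\prod_vp^w_v$ of (2), replace $p^w_v$ by $\tilde p_v$ at these $j$ siblings. The product is a rule for the visits to $w$. Let $\phi_w$ be the average of these rules over the gates of $w$.

Call an anchor *bad* if it has a gate and $\Lambda(w,\phi_w)>6\ln K$. Below a regular leaf, (6) gives $N(w)\le2K/M$. Each bad anchor there contributes at least $\ln K$ in Lemma 2. Their expected number is thus at most $Cn/K$, and
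$$
\mathbb E\sum_{w\text{ bad, below a regular leaf}}N(w)\le Cn/M. \tag{8}
$$

Suppose that a settled time $t$ visits a regular leaf $u$. Let $y$ be a gate of an anchor $w$ below $u$ that is not bad. By (3), $p^w_{t,w}\ge\lambda K^{-c_0}\theta_w(W_t)$. Therefore (2) and (7) give
$$
\Omega_t(y)\le(CM^{-c_1})^jA^jK^{6+c_0}/\lambda\le1/M. \tag{9}
$$

**Step 4: The unblocked paths have a small minority count.** Descend along every path from every regular leaf $u$. Stop at the first node that is one of the following, using the first applicable type:

- (a) a gate;
- (b) a bad anchor;
- (c) a heavy node $M$ levels below $u$;
- (d) a node that is not heavy.

A node of type (a) has an anchor that is not bad, so (9) applies to it. Let $\mathcal Z$ consist of the irregular leaves and the stopping nodes of types (b), (c) and (d). It is an antichain, and we claim that
$$
\mathbb E\sum_{z\in\mathcal Z}m(z)\le Cn(\ln M)/M. \tag{10}
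$$
The irregular leaves are covered by (5), and type (b) by (8).

Consider the parents of nodes of type (d) below $u$. At most $M^3$ of them have $\mu_u>M^{-2}$. Any other parent lies at or below an anchor. It is determined by that anchor, its own depth and its choices at fewer than $j$ forks. So there are at most $CM^4$ nodes of type (d) below $u$. By (6), each has at most $2KM^{-5}$ visits. Over all $u$ they contribute at most $Cn/M$.

For type (c), let $Y$ consist of these nodes and their ancestors strictly below the leaves of $U_0$. All are heavy, so $|Y|\le M^7|U_0|$. Apply the superadditivity of $m$ at each of the $M$ levels, and then Lemma 1:
$$
M\sum_{z\text{ of type (c)}}m(z)\le\sum_{y\in Y}m(y)=\sum_{i=1}^K|Y\cap\mathcal B_i|\le|Y|KM^{-7}+\sum_{KM^{-7}<i\le K}\frac{3An}i\le Cn\ln M.
$$
This proves (10).

**Step 5: Construction of $U$.** Put $k=\lceil M^{1/3}\rceil$. On each path through $\mathcal Z$, take the first node $v$ at or below $\mathcal Z$ with $m(v)<k$. It exists by Lemma 1. These nodes form an antichain $\mathcal Z'$, with
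$$
\sum_{v\in\mathcal Z'}m(v)\le\sum_{z\in\mathcal Z}m(z),\qquad\sum_{v\in\mathcal Z'}N(v)\le2n.
$$

All but fewer than $k$ visits to $v$ share one label. Hence $-\ln p^{\rm ml}_{t,v}\le1+k\ln(A(1+N(v)))$, and (3) gives $-\ln p^w_{t,v}\le Ck\ln(2+N(v))$. The numerator in (2) is at most one. So there is a positive integer $J_v\le Ck\ln(2+N(v))$ such that
$$
\Omega_t(y)\le e^{-k}\quad\text{for all }t\in I\text{ and all }y\text{ lying }J_v\text{ levels below }v. \tag{11}
$$

Call $s$ *kept* if $m(s)\ge1$ and $s$ lies between $0$ and $J_v-1$ levels below some $v\in\mathcal Z'$. Each level below $v$ has at most $m(v)$ kept nodes. Using $\ln(2+x)\le\ln(2+k^4)+x/k^4$, the number of kept nodes is at most
$$
Ck\Big(\ln(2+k^4)\sum_{v\in\mathcal Z'}m(v)+2n/k^3\Big).
$$
By (10), its expectation is at most $Cn/k$.

Let $\mathcal S$ be the union of $U_0$, $\mathcal B_k$, the kept nodes and the heavy nodes below regular leaves. It is closed under taking parents, contains the parent of every non-root member of $\mathcal Z'$, and satisfies $\mathbb E|\mathcal S|\le Cn/k$. Put $J=\lfloor\frac12\log_Ak\rfloor$. Let the internal nodes of $U$ be the strings of length less than $D$ lying between $0$ and $J$ levels below a member of $\mathcal S$. These include $\mathcal F$, and $\mathbb E|U|\le Cn/\sqrt k$. This is part 1.

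For part 2, first observe that
$$
m(s)=0\quad\Longrightarrow\quad\beta_{t,s}\ge\lambda. \tag{12}
$$
Indeed, suppose that all visits to $s$ have label $a$. Jensen's inequality for the Dirichlet prior gives
$$
\prod_q\int\theta(a)^{N_t(qs)}\,\mathrm{Dir}(d\theta;\boldsymbol\alpha)\le\int\theta(a)^{N_t(s)}\,\mathrm{Dir}(d\theta;\boldsymbol\alpha).
$$
Induction upward from depth $D$ gives $p^w_{t,s}\le p^e_{t,s}$, and (12) follows.

Let $t$ be settled, and let $u_t$ be its leaf of $U$. If $|u_t|=D$, there is no weight below $u_t$. Otherwise $u_t$ lies more than $J$ levels below the last node of $\mathcal S$ on the path of $t$. If this path meets a stopping node of type (a), that node is in $\mathcal S$, and (9) gives $\Omega_t(u_t)\le1/M$.

In the remaining case the path meets some $v\in\mathcal Z'$. Let $s$ be its first node at or below $v$ that is not kept. Then $s$ is the root or has its parent in $\mathcal S$, so $u_t$ lies at least $J$ levels below $s$. Either $s$ lies $J_v$ levels below $v$, or $m$ vanishes at $s$ and all its descendants. By (11) or (12),
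$$
\Omega_t(u_t)\le\max\{e^{-k},(1-\lambda)^J\}\le CM^{-c}.\qquad∎
$$

### B.6 The Oracle Inequality

*Proof of Theorem 1.* Put $\eta=h_T-h+\|T\|/n$ and $M=\lfloor\eta^{-1/100}\rfloor$. If $M$ is bounded by a constant, Theorem 3 proves the claim. Otherwise take $U$ from Theorem 4, and put $\delta=M^{-1/50}$.

Apply Lemma 2 to the leaves of $U$, with the single test $(u,p^e)$ in the list of each $u\notin\mathcal F$. By (4) and concavity,
$$
\mathbb E\sum_{u\text{ leaf}}\frac{d(u)^2}{N(u)}\le C\,\mathbb E\big[|U|\ln(2+n/|U|)\big]+6n\varepsilon\le CnM^{-1/7}.
$$
Since $\sum_uN(u)=2n$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_ud(u)\le CnM^{-1/14}$.

Discard three sets of times from $I$:

1. The exceptions in Theorem 4, which number at most $Cn/M$.
2. The times $t$ with fewer than $(1+d(u_t))/\delta$ earlier visits to $u_t$ in $I$. Their expected number is at most $CnM^{-1/14}/\delta\le Cn\delta$.
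3. The exceptions in Theorem 2, over all symbols $a$ and all positive multiples $p\le1$ of $\delta$. Their expected number is at most $C\delta^{-4}nM^{-1/7}\le Cn\delta$.

For every $t$, write $\vartheta_t=\theta_{u_t}(X_t)$. This quantity does not depend on $U$, and $\mathbb E[-\ln\vartheta_t]=h+\varepsilon$.

Consider a remaining time $t$ with $\vartheta_t\ge4\delta$. Choose a multiple $p$ of $\delta$ with $\vartheta_t-3\delta\le p\le\vartheta_t-2\delta$. For every $t'\in[t,2n]$ we have $N_{t'}(u_t)\ge(1+d(u_t))/\delta$, and hence
$$
\mathbf g_{t',u_t}(X_t)\ge\vartheta_t-\delta\ge(1+\delta)p.
$$
So $t$ is supported. By Theorems 2 and 4, all but $CM^{-c}$ of its weight lies on nodes $s$ at or above $u_t$ with $\mathbf g_{t,s}(X_t)>p$. These nodes have $N_t(s)\ge1/\delta$, so $\mathbf p_{t,s}(X_t)\ge p-|\boldsymbol\alpha|\delta$. By (1),
$$
Q_t(X_t)\ge\vartheta_t-CM^{-c}.
$$
This inequality is trivial when $\vartheta_t<4\delta$. Stationarity now gives some $\gamma=CM^{-c}\le1$ with
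$$
\mathbb P\big(Q_t(X_t)<\vartheta_t-\gamma\big)\le\gamma.
$$

Since $\theta$ is a conditional law of $X_t$, we also have $\mathbb P(\vartheta_t<2\sqrt\gamma)\le2A\sqrt\gamma$. Outside these two events, $-\ln Q_t(X_t)\le-\ln\vartheta_t+\sqrt\gamma$. On their union, apply the Cauchy–Schwarz inequality and Theorem 3. We obtain
$$
R_{n,D}\le\varepsilon+\sqrt\gamma+C\gamma^{1/4}\le C\eta^c.\qquad∎
$$

*Proof of Corollary 1.* For part 1, take the complete tree of depth $L$. Let $n,D\to\infty$ and then $L\to\infty$, using $H(X_0\mid X_{-L}^{-1})\downarrow h$. For part 2, note that $h_T=h$.

For part 3, let $1$ mark the renewals and put $L=\lceil\sqrt n\rceil$. Let $T$ have the internal nodes $0^i$ with $i<L$, so that $\|T\|=L+1$. Every leaf other than $0^L$ determines the conditional law given the whole past. Therefore
$$
h_T-h\le\mathbb P(X_{-L}^{-1}=0^L)\,H(X_0\mid X_{-L}^{-1}=0^L)\le H\big(\mathbb 1\{X_{-L}^0=0^L1\}\big).
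$$
Occurrences of $0^L1$ cannot overlap, so the last event has probability at most $1/(L+1)$. Thus $h_T-h\le C\ln(L+1)/L$, and Theorem 1 applies. ∎
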